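# Sensitivity Bounds Are Unnecessary: The Instance-Optimal Rate for Many Arbitrary Queries under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst adaptively submits $k$ real-valued functions $f_1,\dots,f_k$ of a database $D$, with no bound on their ranges or sensitivities. We give an $(\varepsilon,\delta)$-differentially private mechanism whose answers satisfy, on every execution,

$$|y_j-f_j(D)|\le C\,\frac{\sqrt{k\log(1/\delta)}+\log(1/\delta)}{\varepsilon}\;\mathrm{DS}_{f_j}(D)\qquad(j=1,\dots,k).$$

Here $C$ is universal, and $\mathrm{DS}_f(D)$ is the largest change in $f$ caused by deleting one record from a subset of the actual database. For $k\ge\log(1/\delta)$, the multiplier is optimal even for counting queries, whose sensitivity is known. Adapting to $k$ unknown sensitivities then costs only a constant factor.

For $k$ sums with entries in $\{0,\dots,U\}$ and failure probability $\beta$, we determine the optimal max-normalized ratio. When $\delta\le n^{-2}$ and the number $n$ of records is not too small, it is

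$$\Theta\Big(\min\Big\{k(1+\log L_U)+\log\tfrac1\beta,\ \sqrt{k\log\tfrac1\delta}+\log\tfrac1\delta\Big\}\Big),\qquad L_U=1+\lceil\log_2U\rceil .$$

The mechanism for arbitrary functions takes exponential time. A polynomial-time version for sums and join counts competes with the best clipping threshold for each query. One ingredient is a bounded noise distribution for adaptive queries that is optimal for all small $\delta$.

**Contents.** 1 Introduction. 2 Preliminaries. 3 Overview. 4 Proof of the Main Theorems.

## 1 Introduction

The standard way to answer a numerical query privately starts from a public bound on its sensitivity [DMNS06]. Given such bounds, the cost of many queries is understood: for $k\ge\log(1/\delta)$ queries of sensitivity one, the optimal maximum error is $\Theta(\sqrt{k\log(1/\delta)}/\varepsilon)$ [SU16, GKM21, DK22]. Often no useful bound exists. A sum of incomes, the size of a join and the output of an analyst's program can all be moved arbitrarily far by one hypothetical record. One would like the error to depend only on the records that are present.

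For a single sum with entries in $\{0,\dots,U\}$, the price of such a guarantee was determined in [Sum26]. The optimal error is the largest entry, divided by $\varepsilon$, times a factor of order $\min\{\log(L_U/\beta),\log(1/\delta)\}$. This leaves two questions. Does a domain-independent guarantee exist for general queries, whose sensitivity cannot be read off the individual records? And must the price be paid again for each query? We show that the guarantee exists for every query, and that under approximate privacy its price is one additive term for the whole interaction.

Let $\mathcal X$ be any set of records. We identify a database $D=(x_1,\dots,x_n)\in\mathcal X^n$ with the set of pairs $(i,x_i)$, and call its subsets *sub-databases*. For $E\subseteq[n]$, let $D_{-E}$ be obtained by deleting the records indexed by $E$. A *query* is any real-valued function $f$ of sub-databases. Its *down sensitivity* [CZ13, RS16] and its *deletion modulus* are

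$$\mathrm{DS}_f(D)=\max_{x\in S\subseteq D}|f(S)-f(S\setminus\{x\})|,\qquad \omega_r(f,D)=\max_{|E|\le r}|f(D)-f(D_{-E})| .$$

Both are always finite, and $\omega_r(f,D)\le r\,\mathrm{DS}_f(D)$. For a sum of nonnegative entries, $\mathrm{DS}_f(D)$ is the largest entry.

### 1.1 Our results

Put $B=\log(1/\delta)$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$.

**Theorem 1.1** (Arbitrary queries without sensitivity bounds)**.** *There is a universal constant $C$ with the following property. Let $k,n\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/3$. For an integer $K\le C(\sqrt{kB}+B)/\varepsilon$, the mechanism* UniversalRelease *is $(\varepsilon,\delta)$-differentially private and answers $k$ adaptively chosen queries so that, on every execution and for every $j$,*

$$|y_j-f_j(D)|\le 3\sum_{h\ge0}\frac{\omega_{3^hK}(f_j,D)}{\mathrm{tow}(h)}\le 20K\cdot\mathrm{DS}_{f_j}(D).\tag{1}$$

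The first bound in (1) is much stronger than the second, because it almost ignores sub-databases far from $D$. For example, $\sum_h3^he^{3^h}/\mathrm{tow}(h)$ converges, so the error is

$$O(K)\cdot\max_{x\in S\subseteq D}e^{-|D\setminus S|/K}\,|f_j(S)-f_j(S\setminus\{x\})| .$$

This is a version of smooth sensitivity [NRS07] in which no insertions occur. Equation (1) also gives, for every $h\ge0$,

$$|y_j-f_j(D)|\le 6\,\omega_{3^hK}(f_j,D)+\frac{6\,\omega_n(f_j,D)}{\mathrm{tow}(h+1)} .\tag{2}$$

A remainder of tower type is unavoidable (Proposition 4.10), although we do not determine its optimal height.

The order of $K$ is optimal already for sums. Let $\mathcal X=\{0,\dots,U\}^k$, let $S_j(D)$ be the sum of column $j$, and let $m_j(D)$ be the larger of $1$ and the largest entry of that column. A mechanism *attains ratio $\rho$* if, for every $D$,

$$\Pr\big[\,|y_j-S_j(D)|\le\rho\,m_j(D)/\varepsilon\ \text{ for all }j\in[k]\,\big]\ge1-\beta .$$

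Let $\rho_k^*$ be the infimum of the ratios attained by $(\varepsilon,\delta)$-private mechanisms. With $B=+\infty$ when $\delta=0$, put

$$A=k(1+\log L_U)+\log\frac1\beta,\qquad T=\min\{A,\ \sqrt{kB}+B\}.$$

**Theorem 1.2** (Instance-optimal rate for $k$ queries)**.** *There are universal constants $c,C>0$ such that, whenever $U,k\ge1$, $0<\varepsilon\le1$, $0<\beta\le1/3$, $0\le\delta\le n^{-2}$ and $n\ge100(1+T)/\varepsilon$,*

$$cT\le\rho_k^*\le CT .$$

*The upper bound holds for any $k$ adaptively chosen queries of down sensitivity at most $U$, with $m_j(D)=\max\{1,\mathrm{DS}_{f_j}(D)\}$.*

At $k=1$ this is the rate of [Sum26]. At $U=1$ it is the rate for known sensitivity. Under pure privacy, each query contributes its own $\log L_U$. Under approximate privacy, all the dependence on $U$ and $\beta$ is absorbed by the single term $B$, which is dominated by $\sqrt{kB}$ once $k\ge B$.

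The third result is an efficient form of Theorem 1.1. A *clipping family* for a function $f\ge0$ on $\mathcal X^n$ is a nonempty public family of functions $f^\lambda\le f$, indexed by some set of numbers $\lambda\ge0$, in which $f^\lambda$ has sensitivity at most $\lambda$.

**Theorem 1.3** (Competing with the best threshold)**.** *Take the parameters and the integer $K$ of Theorem 1.1. Suppose each adaptively chosen $f_j\ge0$ vanishes on some database and comes with a clipping family. There is an $(\varepsilon,\delta)$-private mechanism such that, on every execution and for every $j$,*

$$|y_j-f_j(D)|\le24\,\inf_\lambda\big\{f_j(D)-f_j^\lambda(D)+K\lambda\big\}.$$

*Given the numbers $\sup_\lambda\{f_j^\lambda(D)-t\lambda\}$ for $t=0,\dots,n$, it uses $O(n)$ exact-real operations for query $j$.*

For a sum of nonnegative reals and the family $\sum_i\min\{x_i,\lambda\}$, the $t$-th number is the sum without its $t$ largest entries. The time is then $O(n\log n)$, and the error is at most $24$ times the sum of the $K$ largest entries. For weighted join counts, one can use the linear-programming truncations of [KNRS13, DFY+22].

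### 1.2 Relation to prior work

The bias–noise tradeoff of clipping was studied by Amin, Kulesza, Muñoz Medina and Vassilvitskii [AKMV19]. Dong and Yi [DY23] identified the double-logarithmic price of choosing the threshold under pure privacy, and [Sum26] gave the rate for one sum under approximate privacy. For general queries, the generalized exponential mechanism of Raskhodnikova and Smith [RS16] selects among Lipschitz extensions. Combined with advanced composition [DRV10], it gives ratio $O(\sqrt{kB}\,\log(kL_U/\beta))$. For $k\ge B$, Theorem 1.1 removes the logarithmic factor, the bound $U$ and the failure probability. Dong, Sun and Yi [DSY23] answer many relational queries with a Euclidean error governed by one common scale. Bun, Nissim and Stemmer [BNS16] study direct-sum questions for private learning.

Fang, Dong and Yi [FDY22] obtain error $\omega_r$ for monotone queries with finite range. Linder, Raskhodnikova, Smith and Steinke [LRSS25] extend this to all queries with finite range $\mathcal Y$, at depth $r=2^{O(\log^*|\mathcal Y|)}B/\varepsilon$. Composing their mechanism $k$ times gives depth $2^{O(\log^*|\mathcal Y|)}\sqrt{kB}\,\log(k/\delta)/\varepsilon$. The leading depth in (1) has neither the range factor nor the factor $\log(k/\delta)$, in exchange for a constant factor and the discounted tail. Recent work treats vector-valued black boxes [AAS26] and the running time for monotone statistics [BLMS26].

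For known sensitivity, Dagan and Kur [DK22] achieve error $O(\sqrt{kB}/\varepsilon)$ with probability one when $B\le k/\mathrm{polylog}\,k$. Ghazi, Kumar and Manurangsi [GKM21] cover smaller $\delta$, but their bound holds only in expectation or with high probability. Lemma 4.1 gives a probability-one bound with no relation between $k$ and $\delta$.

Several of our tools are borrowed.

- Lemma 2.2 restates the shifted inverse construction of [FDY22] with the monotonization of [LRSS25].
- Bracket is a propose-test-release step [DL09].
- Cross is a deterministic version of the recursion of Beimel, Nissim and Stemmer [BNS13]; see also [CLN+23].
- The pure-private noise is from [HT10, SU16].
- The lower bounds adapt the packings of [Sum26], the fingerprinting and group-privacy method of [BUV14, SU16], and the random-prefix reduction of [BNSV15].

The new elements are the noise distribution, its use to share one $\delta$ among all stability tests, and the recentering scheme that removes the range.

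### 1.3 Proof ideas

A stability test certifies that some data-dependent object is the same on all neighboring databases, after which that object can be published exactly. Such tests normally carry a safety margin that grows with $\log(1/\delta)$, to guard against large noise. If the noise is bounded on every execution, the margin need only be of the order of the noise. We construct bounded noise of optimal magnitude, so that $k$ tests cost no more than $k$ counts.

We then reduce an arbitrary query to counts and tests. Given any public guess $y$, two tests either show that $y$ is already accurate or reveal the magnitude of $f(D)-y$. In the second case the search is confined to a bounded interval, and the guess can be improved. We repeat this step at decreasing deletion depths. Large depths tolerate large noise, so all the steps together cost only a constant multiple of the last one.

**Organization.** Section 2 sets up the privacy notions and two monotone structures. Section 3 outlines the construction. Section 4 contains the algorithms and the proofs.

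## 2 Preliminaries

**Conventions.** Logarithms are natural unless a base is shown. Databases in $\mathcal X^n$ are adjacent if they differ in one record, and *sensitivity* refers to this relation. The set $\mathcal X$ may contain a null record, so the presence of an individual can also be protected. Running times count exact-real operations and exact draws from explicit one-dimensional laws.

**Privacy tools.** An interactive mechanism $M$ is $(\varepsilon,\delta)$-private if, for every measurable strategy of the analyst, its sequence of answers satisfies $\Pr[M(D)\in F]\le e^\varepsilon\Pr[M(D')\in F]+\delta$ for all adjacent $D,D'$ and all events $F$. By conditioning on the analyst's coins, we may take the strategy to be deterministic. If $D,D'$ differ in at most $\ell$ records, iterating the definition gives

$$\Pr[M(D)\in F]\le e^{\ell\varepsilon}\big(\Pr[M(D')\in F]+\delta/\varepsilon\big).\tag{3}$$

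A measurable map $v:\mathbb R^d\to[-1,1]^d$ is a *predictable shift* if $v_i(z)$ depends only on $z_1,\dots,z_{i-1}$. A density $p$ on $\mathbb R^d$ is *$(\alpha,\zeta)$-shift-stable* if, for every predictable shift $v$,

$$\Pr_{Z\sim p}\big[p(Z)>e^\alpha p(Z+v(Z))\big]\le\zeta .$$

**Profiles.** A *profile* is a family $g=(g_z)$, indexed by $\mathbb Z$ or $\mathbb R$, such that $g_z(D)$ is nonincreasing in $z$. Each $g_z$ is either an integer-valued function of sensitivity at most one, or one of the constants $\pm\infty$. The *margin* of an interval $[a,c]$, with $a<c$, is

$$\mu_D([a,c])=\min\{g_a(D),-g_c(D)\}.$$

Margins do not decrease when the interval is enlarged, and they change by at most one between adjacent databases. Two intervals with disjoint interiors cannot both have positive margin. Indeed, for $[a,c]$ and $[a',c']$ with $c\le a'$, that would give $0>g_c\ge g_{a'}>0$.

**Ladders.** A *ladder of length $r$* is a sequence of real functions $u_0\ge u_1\ge\dots\ge u_r$ on $\mathcal X^n$ with $u_{t+1}(D')\le u_t(D)$ for all adjacent $D,D'$ and all $t<r$.

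**Lemma 2.1** (The profile of a ladder)**.** *For a ladder of length $r$, put $H=\lfloor r/2\rfloor$ and*

$$g_v(D)=\#\{t\in\{0,\dots,r\}:u_t(D)>v\}-H\qquad(v\in\mathbb R).$$

*Then $g$ is a profile. Moreover, $g_v(D)=-H$ for $v\ge u_0(D)$, and $g_v(D)>H$ for $v<u_r(D)$.*

*Proof.* Only the sensitivity needs an argument. If the count on $D$ is $t<r$, then $u_{t+1}(D')\le u_t(D)\le v$, so the count on $D'$ is at most $t+1$. If $t\ge r$, the same conclusion is trivial. □

**Lemma 2.2** (Every query has a ladder)**.** *For a query $f$ and an integer $r\ge1$, the functions*

$$u_t(D)=\min_{J\subseteq[n],\,|J|\le t}\ \ \max_{J\subseteq E\subseteq[n],\,|E|\le r}f(D_{-E})\qquad(0\le t\le r)$$

*form a ladder, and $|u_t(D)-f(D)|\le\omega_r(f,D)$.*

*Proof.* The sequence is nonincreasing, and each term equals $f(D_{-E})$ for some $|E|\le r$. Let $D'$ differ from $D$ in record $i$, let $t<r$, and let $J$ attain $u_t(D)$. Every $E\supseteq J\cup\{i\}$ has $D'_{-E}=D_{-E}$. Hence $J\cup\{i\}$ witnesses $u_{t+1}(D')\le u_t(D)$. □

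## 3 Overview

**Bounded noise.** Consider $d$ queries and a target $\delta=e^{-b}$. A product density proportional to $\prod_i(1-|x_i|)_+^2$ has bounded support and bounded Fisher information per coordinate. However, its privacy loss is heavy-tailed near the boundary. We raise each factor $(1-|x_i|)_+$ by $\sqrt{b/d}$, which controls the tail but lets about $b$ coordinates leave $[-1,1]$. A single penalty on $\|x\|_\infty$ brings them all back. This penalty increases probabilities by at most $e^{O(b)}$, which is affordable in a tail bound of order $e^{-b}$.

**Access to the data.** The approximate-private mechanism uses two operations. One returns a noisy sensitivity-one query. The other tests whether a profile changes sign decisively across some cell of a public family of intervals, and if so returns that cell. The family may be infinite.

**Refinement.** Suppose a ladder lies within $\omega$ of the target $\theta$. With $O(h+1)$ operations, and a ladder about $2^h$ times as long as the noise bound, we turn any guess $y$ into a guess $y'$ with

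$$|y'-\theta|\le3\omega+\frac{|y-\theta|}{\mathrm{tow}(h+1)} .$$

Level $h$ receives a fraction of order $(h+1)^{-2}$ of the privacy budget, for which ladder length $3^hK$ suffices. We start from $f(\emptyset)$ and descend to level $0$. Unrolling the recurrence gives (1).

**The remaining bounds.** The pure-private branch performs a binary search over the $L_U$ dyadic scales for each query. A product packing gives the lower bound $\min\{A,B\}$. Fingerprinting gives $\sqrt{kB}$ when $k$ is a large multiple of $B$.

## 4 Proof of the Main Theorems

### 4.1 Bounded noise for every δ

**Lemma 4.1** (Bounded shift-stable noise)**.** *Let $d\ge1$, $b\ge1$, $0<\alpha\le1$ and $\tau\ge112(\sqrt{db}+b)/\alpha$. There is an $(\alpha,e^{-b})$-shift-stable density supported on $[-\tau,\tau]^d$.*

*Proof.* Put $\sigma=\sqrt{b/d}$ and $\psi(x)=\sigma+(1-|x|)_+$ for $x\in\mathbb R$. Let $\nu$ be the law on $[-2,2]$ with density proportional to $\psi^2$. Let $P$ be the law on $[-2,2]^d$ with density

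$$p(x)\ \propto\ \exp\big(-10b(\|x\|_\infty-1)_+\big)\prod_{i=1}^d\psi(x_i)^2 .$$

The noise is $\tau X/2$ with $X\sim P$. We therefore consider predictable shifts $w$ of $X$ with $|w_i|\le\eta:=2/\tau$. Note that $\eta\le1/2$.

*Change of measure.* The integral of $\psi^2$ is at least $2/3$ over $[-1,1]$, and equals $2\sigma^2$ over the rest of $[-2,2]$. Hence

$$\nu^{\otimes d}([-1,1]^d)\ge(1+3\sigma^2)^{-d}\ge e^{-3b}.$$

The penalty factor equals one on this cube, so

$$\frac{dP}{d\nu^{\otimes d}}(x)\le\exp\big(3b-10b(\|x\|_\infty-1)_+\big).\tag{4}$$

In particular, $P[\|X\|_\infty>3/2]\le e^{-2b}$.

*One coordinate.* Fix a number $s$ with $|s|\le\eta$. Let $Y\sim\nu$ and $\xi=\psi(Y+s)/\psi(Y)-1$. Since $\psi$ is $1$-Lipschitz and at least $\sigma$,

$$|\xi|\le\eta/\sigma,\qquad \mathbb E\xi^2\le\frac{4\eta^2}{2/3}=6\eta^2 .$$

Since $\psi$ is constant outside $[-1,1]$, shifting it by $s$ does not change the integral of $\psi^2$ over $[-2,2]$. Thus $\mathbb E(1+\xi)^2=1$, that is, $\mathbb E\xi=-\frac12\mathbb E\xi^2$.

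Put $t=\sigma/(4\eta)$. Then $t\ge14b\ge1$ and $|\xi|\le1/(4t)$. On this range the second derivative of $(1+\xi)^{-t}$ is at most

$$2t^2\big(1-\tfrac1{4t}\big)^{-3t}\le2t^2(4/3)^3\le6t^2 .$$

Taylor's theorem gives

$$\mathbb E(1+\xi)^{-t}\le1+(t/2+3t^2)\,\mathbb E\xi^2\le1+21t^2\eta^2\le e^{2\sigma^2}.\tag{5}$$

*All coordinates.* Define $\Lambda(x)=\sum_i\log\big(\psi(x_i)/\psi(x_i+w_i(x))\big)$. Under $\nu^{\otimes d}$, predictability allows us to apply (5) to each coordinate given the earlier ones. So $\mathbb Ee^{t\Lambda}\le e^{2d\sigma^2}=e^{2b}$. By Markov's inequality, the event $\Lambda>7b/t$ has $\nu^{\otimes d}$-probability at most $e^{-5b}$. By (4), its $P$-probability is at most $e^{-2b}$.

Outside an event of probability $2e^{-2b}\le e^{-b}$, we thus have $\|X\|_\infty\le3/2$ and $\Lambda\le7b/t$. Then $X+w\in[-2,2]^d$ and

$$\log\frac{p(X)}{p(X+w)}\le2\Lambda+10b\eta\le\eta\big(56\sqrt{db}+10b\big)\le\alpha.\qquad\square$$

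To sample $P$, let $R=\min\{2,1+V\}$ with $V$ exponential of rate $10b$. On $[-2,2]^d$, the penalty factor equals $\Pr[R\ge\|x\|_\infty]$. One therefore draws a single hidden radius from the law of $R$ reweighted by $\nu([-R,R])^d$. The coordinates are then independent draws from $\nu$ conditioned on $[-R,R]$.

### 4.2 Noisy queries and exact cells

A *protocol* is a deterministic interactive procedure with a finite hidden tape of noise values. It consumes the tape from left to right and may skip entries. It reaches the database and the tape only through two operations.

The first is Ask$(q)$, for a function $q$ of sensitivity at most one. It returns $q(D)$ plus the next tape entry. If $q$ is a constant $\pm\infty$, it returns that constant without using the tape.

The second is allowed when the next entry is supported on $[-\tau,\tau]$ for an integer $\tau\ge2$.

> **Bracket: Exact release of a stable cell.**
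> **Input:** A profile $g$ and a nonempty family $\mathcal P$ of intervals with disjoint interiors.
> **Output:** A member of $\mathcal P$, or $\perp$.
> **Guarantee:** Lemma 4.2.
> 1. Let $q(D)$ be $\sup_{I\in\mathcal P}\mu_D(I)$, clamped to $[0,3\tau]$.
> 2. If Ask$(q)\ge2\tau$, return the member of $\mathcal P$ with positive margin. Otherwise return $\perp$.

**Lemma 4.2** (Correctness of Bracket)**.** *The operation is well defined, and a returned cell has margin at least $\tau$. If some cell has margin at least $3\tau$, that cell is returned.*

*Proof.* The function $q$ has sensitivity at most one. An answer of at least $2\tau$ forces $q(D)\ge\tau$. Finite margins are integers, so some cell has margin at least $\tau$, and no other cell has positive margin. Conversely, $q(D)=3\tau$ forces an answer of at least $2\tau$. □

**Lemma 4.3** (Privacy of protocols)**.** *Suppose the tape positions are partitioned into independent, possibly interleaved blocks, and block $h$ has an $(\alpha_h,\zeta_h)$-shift-stable density. Then the protocol is $(\sum_h\alpha_h,\sum_h\zeta_h)$-private.*

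*Proof.* Fix the analyst and adjacent $D,D'$, and run the protocol on $D$ with tape $z$. If entry $i$ is used to answer $q$, put $v_i(z)=q(D)-q(D')$. Put $v_i(z)=0$ if entry $i$ is unused, or if an earlier entry lies outside its support. Then $v$ is a predictable shift. The map $\Psi(z)=z+v(z)$ translates each coordinate by a function of the earlier ones. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem.

Let $p$ be the density of the whole tape, and suppose $p(z)$ and $p(\Psi(z))$ are positive. We claim that the run on $(D',\Psi(z))$ has the same transcript as the run on $(D,z)$. Inductively, both runs make the same next call. An Ask returns the same value, because $q(D')+z_i+v_i=q(D)+z_i$. If a Bracket returns $I$ on $D$, then $\mu_D(I)\ge\tau\ge2$, so $\mu_{D'}(I)\ge1$. Hence $I$ is also the cell returned on $D'$.

When all blocks other than $h$ are fixed, the restriction of $v$ to block $h$ is a predictable shift of that block. Put $\alpha=\sum_h\alpha_h$ and $\zeta=\sum_h\zeta_h$. By a union bound, $0<p(z)\le e^\alpha p(\Psi(z))$ except with probability $\zeta$. For a set $F$ of transcripts, let $F'$ be the set of tapes that produce a transcript in $F$ on $D'$. Then

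$$\Pr[M(D)\in F]\le\zeta+e^\alpha\int\mathbf 1_{F'}(\Psi(z))\,p(\Psi(z))\,dz=\zeta+e^\alpha\Pr[M(D')\in F].\qquad\square$$

### 4.3 Locating a sign change

In this subsection and the next, every tape entry used lies in $[-\tau,\tau]$. Define

$$N_0=4,\qquad N_{h+1}=2^{N_h-1},\qquad \kappa_h=(6\cdot2^h-5)\tau .$$

Then $\kappa_h=2\kappa_{h-1}+5\tau$, and induction gives $N_h\ge2\,\mathrm{tow}(h+1)$. A profile on $\mathbb Z$ has *height $h$* if it is $+\infty$ for $z\le0$, finite for $0<z<N_h$, and $-\infty$ for $z\ge N_h$. For $h\ge1$ and $0\le s<N_{h-1}$, put

$$M_s(D)=\max_{z\in\mathbb Z}\mu_D([z,z+2^s]).$$

These values are nondecreasing in $s$. For $s<N_{h-1}-1$ we have $2^s<N_h$, so $M_s$ is finite and has sensitivity at most one. The last value is $+\infty$. Consequently

$$g'_{s+1}=\kappa_{h-1}+3\tau-M_s\tag{6}$$

extends to a profile of height $h-1$.

> **Cross$_h$: Approximate sign change.**
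> **Input:** A profile $g$ of height $h$.
> **Output:** An index $z\in[N_h]$.
> **Guarantee:** $g_{z-1}(D)\ge-\kappa_h$ and $g_z(D)\le\kappa_h$.
> 1. If $h=0$, ask $g_1,\dots,g_4$ and return the first index whose answer is at most $0$.
> 2. Otherwise let $s+1$ be the output of Cross$_{h-1}(g')$, with $g'$ from (6).
> 3. Run Bracket on the intervals $[j2^s,(j+2)2^s]$, once for even $j$ and once for odd $j$. Let $[a,a+2^{s+1}]$ be the first cell returned.
> 4. If $s=0$, return $a+1$ when Ask$(g_{a+1})\le0$, and $a+2$ otherwise.
> 5. If $s\ge1$, ask $g$ at the points $a+i2^{s-1}$ for $0\le i\le4$. Return the first of these points whose answer has least absolute value.

**Lemma 4.4** (Correctness of Cross)**.** Cross$_h$ *meets its guarantee on every execution and uses at most $7h+3$ tape entries.*

*Proof.* The two guaranteed inequalities force $1\le z\le N_h$, so it suffices to prove them. For $h=0$ they follow from $\kappa_0=\tau$, and only $g_1,g_2,g_3$ use the tape.

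Let $h\ge1$. By induction and (6),

$$M_s\ge3\tau,\qquad\text{and}\qquad M_{s-1}\le2\kappa_{h-1}+3\tau\ \text{ if }s\ge1 .$$

Every interval of length $2^s$ lies in a cell of one of the two families in Step 3. By Lemma 4.2, that step obtains a cell, and $g_a>0>g_{a+2^{s+1}}$.

If $s=0$, the output of Step 4 satisfies both inequalities with $\tau$ in place of $\kappa_h$. If $s\ge1$, two consecutive points $z'<z''$ among the five have $g_{z'}\ge0\ge g_{z''}$. Then

$$\min\{|g_{z'}|,|g_{z''}|\}=\mu_D([z',z''])\le M_{s-1}.$$

The selected point therefore has $|g_z|\le M_{s-1}+2\tau\le\kappa_h$, and $g_{z-1}\ge g_z\ge-\kappa_h$. Steps 3–5 use at most seven entries. □

### 4.4 Improving an arbitrary guess

> **Refine$_h$: One recentering step.**
> **Input:** A public number $y$, and a ladder $u$ of length $r\ge12\cdot2^h\tau$ with its profile $g$ from Lemma 2.1.
> **Output:** A real number $y'$.
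> **Guarantee:** Lemma 4.5.
> 1. Run Bracket on the intervals $[y+2^j,y+2^{j+2}]$ and $[y-2^{j+2},y-2^j]$, once for all even $j\in\mathbb Z$ and once for all odd $j\in\mathbb Z$. If both calls return $\perp$, return $y$.
> 2. Let $[a,c]$ be the first cell returned, and put $v_z=a+z(c-a)/N_h$.
> 3. Run Cross$_h$ on the profile of height $h$ whose finite terms are $g_{v_z}$, $0<z<N_h$. On output $z$, return the midpoint of $[v_{z-1},v_z]$.

**Lemma 4.5** (Contraction)**.** Refine$_h$ *uses at most $7h+5$ tape entries. If $\theta\in\mathbb R$ and $\omega\ge0$ satisfy $|u_t(D)-\theta|\le\omega$ for all $t$, then*

$$|y'-\theta|\le3\omega+\frac{|y-\theta|}{\mathrm{tow}(h+1)} .$$

*Proof.* The count follows from Lemma 4.4. Put $\Delta=|y-\theta|$ and $H=\lfloor r/2\rfloor$. Then $H\ge6\cdot2^h\tau$, which exceeds both $\kappa_h$ and $3\tau$.

Suppose $\Delta>3\omega$, and choose $j$ with $2^j<\Delta-\omega\le2^{j+1}$. Then $\Delta+\omega<2(\Delta-\omega)\le2^{j+2}$. So $[\theta-\omega,\theta+\omega]$ lies in the interior of a cell from Step 1. By Lemma 2.1 that cell has margin at least $H$, and it is returned. Thus, if both calls return $\perp$, then $\Delta\le3\omega$ and the claim holds.

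Now suppose a cell $[a,c]$ is returned, so that $g_a>0>g_c$. By Lemma 2.1, any interval $[v,v']$ with $g_v>-H$ and $g_{v'}<H$ has $v<u_0$ and $v'\ge u_r$. Such an interval meets $[\theta-\omega,\theta+\omega]$.

In particular, $[a,c]$ is within distance $\Delta+\omega$ of $y$. Its length is three times its distance from $y$, so $c-a\le3(\Delta+\omega)$. The same criterion applies to $[v_{z-1},v_z]$, by Lemma 4.4 at interior grid points and by $g_a>0>g_c$ at the two ends. Therefore

$$|y'-\theta|\le\omega+\frac{3(\Delta+\omega)}{2N_h}\le3\omega+\frac{\Delta}{\mathrm{tow}(h+1)}.\qquad\square$$

### 4.5 The approximate-private branch

Set $\tau_0=\lceil896(\sqrt{kB}+B)/\varepsilon\rceil$ and $K=400\tau_0$. For $h\ge0$, set

$$r_h=3^hK,\quad \tau_h=(h+1)^3\tau_0,\quad d_h=(7h+5)k,\quad \alpha_h=\frac{\varepsilon}{2(h+1)^2},\quad b_h=B+h+1 .$$

Let $h_*\ge0$ be least with $r_{h_*}\ge n$.

> **UniversalRelease: Answers without sensitivity bounds.**
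> **Input:** A database $D$, public parameters $n,k,\varepsilon,\delta$, and $k$ adaptively chosen queries.
> **Output:** One real answer per query.
> **Guarantee:** $(\varepsilon,\delta)$-privacy and Equation (1).
> 1. For each $h<h_*$, independently draw a noise block from Lemma 4.1 with parameters $(d_h,b_h,\alpha_h,\tau_h)$.
> 2. On receiving a query $f$, set $y=f(\emptyset)$.
> 3. For $h=h_*-1,\dots,0$, replace $y$ by Refine$_h(y,u)$, where $u$ is the length-$r_h$ ladder of $f$ from Lemma 2.2. Give this call the next $7h+5$ entries of block $h$, and skip those it leaves unused.
> 4. Answer $y$, and go to Step 2 for the next query.

**Lemma 4.6** (Guarantee of UniversalRelease)**.** *Under the hypotheses of Theorem 1.1,* UniversalRelease *is $(\varepsilon,\delta)$-private and satisfies (1) on every execution.*

*Proof.* Since $B\ge1$, we have $d_h\le7(h+1)k$ and $b_h\le2(h+1)B$. Hence

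$$\sqrt{d_hb_h}+b_h\le4(h+1)(\sqrt{kB}+B),$$

and $\tau_h$ meets the condition of Lemma 4.1. Also $(2/3)^h(h+1)^3\le31$ for all $h\ge0$, so $r_h\ge12\cdot2^h\tau_h$, as Refine$_h$ requires.

The value $f(\emptyset)$ involves no records, and the tape positions are laid out in a fixed order. The mechanism is thus a protocol. We have $\sum_h\alpha_h<\varepsilon$ and $\sum_he^{-b_h}<\delta$, so Lemma 4.3 proves privacy.

Fix a query. Let $\Delta_h$ be the error after level $h$, and let $\Delta_{h_*}=|f(\emptyset)-f(D)|\le\omega_{r_{h_*}}(f,D)$. Lemmas 2.2 and 4.5 give

$$\Delta_h\le3\,\omega_{r_h}(f,D)+\frac{\Delta_{h+1}}{\mathrm{tow}(h+1)} .$$

After unrolling, the coefficient of $\omega_{r_h}$ is at most $3/\prod_{i\le h}\mathrm{tow}(i)\le3/\mathrm{tow}(h)$. This is the first inequality of (1). The second follows from $\omega_r\le r\,\mathrm{DS}_f$ and $\sum_h3^h/\mathrm{tow}(h)<6.5$. □

This proves Theorem 1.1.

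*Proof of Theorem 1.3.* For a query $f$ with its clipping family, define

$$u_t(D)=\sup_\lambda\{f^\lambda(D)-t\lambda\},\qquad w(t)=f(D)-u_t(D)=\inf_\lambda\{f(D)-f^\lambda(D)+t\lambda\}.$$

For adjacent databases, $f^\lambda(D')-(t+1)\lambda\le f^\lambda(D)-t\lambda$. So $u_0,\dots,u_r$ is a ladder, and it lies in $[f(D)-w(r),f(D)]$.

Run UniversalRelease with three changes: use these ladders, start from $y=0$, and call Refine$_{\min\{h,1\}}$ at level $h$. The privacy proof is unchanged.

If $f(D_0)=0$, then $f^\lambda(D)\le f^\lambda(D_0)+n\lambda\le n\lambda$. So the initial error $f(D)$ is at most $w(n)\le w(r_{h_*})$. The contraction factor is $1/2$ at level $0$ and $1/4$ at every other level. Since $w(3^hK)\le3^hw(K)$, the final error is at most

$$3\sum_{h\ge0}2\cdot4^{-h}\cdot3^hw(K)=24\,w(K).$$

In Step 1 of Refine, a cell of positive margin must contain $u_H(D)$, so only $O(1)$ cells need to be examined. Each level therefore evaluates its profile $O(1)$ times, at cost $O(r_h)$ each. Finally, $\sum_{h<h_*}r_h=O(n)$. □

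### 4.6 The pure-private branch

For a query $f$ and $\lambda>0$, let $\mathcal H_\lambda$ be the set of sub-databases $S$ with $\mathrm{DS}_f(S)\le\lambda$, including $\emptyset$. It is closed under taking subsets. Define

$$q_\lambda(D)=\min\{|E|:D_{-E}\in\mathcal H_\lambda\},\qquad F_\lambda(S)=\inf_{S'\in\mathcal H_\lambda}\{f(S')+\lambda|S\triangle S'|\}.$$

The function $q_\lambda$ has sensitivity at most one, since the changed index can be added to $E$. Passing through $S\cap S'$ shows that $|f(S)-f(S')|\le\lambda|S\triangle S'|$ on $\mathcal H_\lambda$. Hence $F_\lambda$ is the usual Lipschitz extension: it agrees with $f$ on $\mathcal H_\lambda$ and is $\lambda$-Lipschitz for the symmetric difference. Its sensitivity is at most $2\lambda$. Comparing $F_\lambda$ and $f$ at an optimal $D_{-E}$ gives

$$|F_\lambda(D)-f(D)|\le q_\lambda(D)\big(\lambda+\mathrm{DS}_f(D)\big).\tag{7}$$

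Put $d=k(\lceil\log_2L_U\rceil+1)$ and $\tau=2(d+\log(1/\beta))/\varepsilon$, so that $\tau=O(A/\varepsilon)$.

> **PureRelease: Binary search over scales.**
> **Input:** A database $D$, public parameters $k,U,\varepsilon,\beta$, and $k$ adaptively chosen queries of down sensitivity at most $U$.
> **Output:** One real answer per query.
> **Guarantee:** Lemma 4.7.
> 1. Draw a tape in $\mathbb R^d$ with density proportional to $e^{-\varepsilon\|z\|_\infty}$.
> 2. On receiving $f$, set $a=-1$ and $c=L_U-1$.
> 3. While $c-a>1$, let $s=\lfloor(a+c)/2\rfloor$. Set $c=s$ if Ask$(q_{2^s})\le\tau$, and set $a=s$ otherwise.
> 4. With $\lambda=2^c$, answer $2\lambda\cdot{}$Ask$(F_\lambda/(2\lambda))$, and go to Step 2 for the next query.

**Lemma 4.7** (Guarantee of PureRelease)**.** PureRelease *is $(\varepsilon,0)$-private. With probability at least $1-\beta$, every answer has error at most $10\tau\max\{1,\mathrm{DS}_{f_j}(D)\}$.*

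*Proof.* The tape density is $(\varepsilon,0)$-shift-stable by the triangle inequality, so Lemma 4.3 applies. The variable $\varepsilon\|Z\|_\infty$ has the Gamma law with shape $d$ and scale one. Thus $\mathbb Ee^{\varepsilon\|Z\|_\infty/2}=2^d$, and $\|Z\|_\infty\le\tau$ with probability at least $1-\beta$.

Assume this event, and put $m=\max\{1,\mathrm{DS}_f(D)\}$. The search maintains $q_{2^c}(D)\le2\tau$, which holds initially because $2^c\ge U$. It also maintains that $a=-1$ or $q_{2^a}(D)>0$, and the latter means $2^a<\mathrm{DS}_f(D)$. At termination $c=a+1$, so $\lambda\le2m$. By (7), the error is at most $2\tau\cdot3m+2\lambda\tau\le10\tau m$. □

### 4.7 The matching lower bound

For the next two lemmas, assume the hypotheses of Theorem 1.2. Let $M$ be a private mechanism attaining ratio $\rho$, and put $a=\rho/\varepsilon$. Since $\sqrt\delta\le1/n\le\varepsilon/100$,

$$B\ge4,\qquad \delta/\varepsilon\le\sqrt\delta\le1/100 .$$

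**Lemma 4.8** (Product packing)**.** *$\rho\ge\min\{A,B\}/328$.*

*Proof.* Put $X=\min\{A,B\}$ and $\ell=\lfloor2a\rfloor+1$, so that $\ell\varepsilon\le2\rho+1$. If $2\ell>n$, then $2\rho+1\ge50(1+T)$, and $\rho\ge T\ge X$. Assume $2\ell\le n$.

Let $h=1+\lfloor\log_4U\rfloor$ and $V=\{0,1,4,\dots,4^{h-1}\}$. For $v\in V^k$, let $D_v$ have $\ell$ rows equal to $v$ and all other rows zero. With probability at least $1-\beta$, the output $M(D_v)$ lies in the box

$$Q_v=\{y:|y_j-\ell v_j|\le a\max\{1,v_j\}\text{ for all }j\}.$$

The boxes are disjoint, because $\ell>2a$ gives $a<\ell-a$ and $\ell+a<4(\ell-a)$.

We have $L_U\le2h+1$, so $1+\log L_U\le4\log(h+1)$. Some $v\ne0$ therefore satisfies

$$\Pr[M(D_0)\in Q_v]\le\frac{\beta}{(h+1)^k-1}\le2e^{-A/4}.$$

By (3),

$$2/3\le e^{2\rho+1}\big(2e^{-A/4}+e^{-B/2}\big)\le3e^{2\rho+1-X/4}.$$

Hence $X\le8\rho+16$.

It remains to show $\rho\ge1/20$. Consider the databases with $0$, $\ell$ and $2\ell$ ones at the top of the first column and zeros elsewhere. Their accuracy intervals for the first answer are disjoint. Under the middle database, one of the two outer intervals has probability at most $1/6$. If $\rho<1/20$, then (3) gives $2/3\le e^{1.1}(1/6+1/100)$, which is false. □

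**Lemma 4.9** (Fingerprinting)**.** *If $k\ge40000B$, then $\rho\ge\sqrt{kB}/102400$.*

*Proof.* Since $A\ge k\ge\sqrt{kB}$, we have $\varepsilon n\ge T\ge\sqrt{kB}$. Put

$$\ell=\Big\lfloor\frac{B}{4\varepsilon}\Big\rfloor\ge\frac{B}{8\varepsilon},\qquad s=\Big\lfloor\frac{\sqrt{k/B}}{100}\Big\rfloor\ge\max\Big\{2,\frac{\sqrt{k/B}}{200}\Big\}.$$

Then $s\ell\le n$. It suffices to refute $a\le s\ell/64$, so assume this inequality.

Draw $p$ uniformly from $[0,1]^k$. Given $p$, draw $x_1,\dots,x_s\in\{0,1\}^k$ with independent entries $x_{ij}$ of mean $p_j$. The database consists of $\ell$ copies of each $x_i$, padded with zero rows. Let $\sigma_j=1$ if the $j$-th answer exceeds $s\ell/2$, and $\sigma_j=-1$ otherwise. Put $W_i=\langle\sigma,x_i-p\rangle$.

The count $c_j=\sum_ix_{ij}$ is uniform on $\{0,\dots,s\}$, and $\mathbb E[p_j\mid x]=(c_j+1)/(s+2)$. Given $x$, the vectors $\sigma$ and $p$ are independent. Therefore

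$$\sum_i\mathbb EW_i=\frac1{s+2}\sum_j\mathbb E[\sigma_j(2c_j-s)].$$

For each $x$ with $|2c_j-s|>s/32$, accuracy makes $\sigma_j$ the sign of $2c_j-s$ with probability at least $2/3$. So, for every $x$,

$$\mathbb E[\sigma_j(2c_j-s)\mid x]\ge\tfrac13|2c_j-s|-\tfrac{s}{24}.$$

Using $\mathbb E|2c_j-s|\ge s/2$ and $s\ge2$, we obtain $\sum_i\mathbb EW_i\ge k/16$.

Now fix $i$, and replace the copies of $x_i$ in the database by copies of a fresh draw with the same $p$. This changes at most $\ell$ records and makes the output independent of $x_i$ given $p$. Hoeffding's inequality and (3) give, for $t\ge0$,

$$\Pr[W_i>t]\le e^{B/4}\big(e^{-2t^2/k}+\delta/\varepsilon\big).$$

Here $e^{B/4}\delta/\varepsilon\le\sqrt\delta/\varepsilon\le1/(\varepsilon n)\le k^{-1/2}$. For $t\ge\sqrt{kB}/2$, we also have $e^{B/4}e^{-2t^2/k}\le e^{-t^2/k}$. Since $W_i\le k$, integration over $0\le t\le k$ yields

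$$\mathbb EW_i\le\tfrac12\sqrt{kB}+2\sqrt k\le\tfrac32\sqrt{kB}.$$

Thus $k/16\le\frac32s\sqrt{kB}\le3k/200$, a contradiction. □

We also justify the remainder term in (2). We use the following theorem of Bun, Nissim, Stemmer and Vadhan [BNSV15]. Fix $0<\varepsilon<1/4$, and let $\delta\le1/(50s^2)$. Suppose an $(\varepsilon,\delta)$-private algorithm maps every $z\in[N]^s$ to a point of $[\min z,\max z]$ with probability at least $3/4$. Then $s=\Omega(\log^*N)$.

**Proposition 4.10** (A tower-type remainder is necessary)**.** *Let $n>r\ge1$, $\varepsilon=1/5$, $\delta\le1/(50(r+1)^2)$ and $W\ge128$. There is a query $f$ with the following property. If an $(\varepsilon,\delta)$-private mechanism has error at most $6\,\omega_r(f,D)+\omega_n(f,D)/W$ with probability at least $7/8$ on every $D$, then $\log^*W=O(r)$.*

*Proof.* Let $\mathcal X=[0,1]$. Let $f$ be the minimum of the surviving records among the first $r+1$, or $0$ if none survives. Put $Q=128$ and $N=\lfloor\log_QW\rfloor$.

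Given $z\in[N]^{r+1}$, draw $\vartheta$ uniformly from $[0,1)$ and set $x_i=Q^{-z_i}\lfloor Q^{z_i}\vartheta\rfloor$. Pad with zeros and run the mechanism to get $y$. Output the largest $t\in[N]$ with $|y-\vartheta|\le8Q^{-t}$, or $1$ if there is none. For each fixed $\vartheta$, this algorithm is private.

The records $x_1,\dots,x_{r+1}$ lie in $(\vartheta-Q^{-\min z},\vartheta]$. So each of $|f(D)-\vartheta|$, $\omega_r(f,D)$ and $\omega_n(f,D)/W$ is at most $Q^{-\min z}$. Hence $t\ge\min z$ with probability at least $7/8$.

Given the database and $y$, the number $\vartheta$ is uniform on an interval of length $Q^{-\max z}$. Hence $\Pr[t>\max z]\le16/Q=1/8$. The cited theorem gives $\log^*N=O(r)$, and the claim follows. □

### 4.8 Conclusion

*Proof of Theorem 1.2.* If $A\le\sqrt{kB}+B$, run PureRelease. Otherwise run UniversalRelease. This choice involves only public parameters, and Lemmas 4.6 and 4.7 give ratio $O(T)$ for arbitrary queries of down sensitivity at most $U$. Column sums are such queries.

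For the lower bound, first suppose $k<40000B$. Then $T\le201\min\{A,B\}$, and Lemma 4.8 applies. Otherwise $T\le2\sqrt{kB}$, and Lemma 4.9 applies. □

## References

[AAS26] M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[AKMV19] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. In *ICML*, 2019.

[BLMS26] G. Brown, E. Linder, M. Majid, and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[BNS13] A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *APPROX-RANDOM*, 2013.

[BNS16] M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. In *ITCS*, 2016.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

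[BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[CLN+23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. In *STOC*, 2023.

[CZ13] S. Chen and S. Zhou. Recursive mechanism: Towards node differential privacy and unrestricted joins. In *SIGMOD*, 2013.

[DFY+22] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*, 2022.

[DK22] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

[DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

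[DRV10] C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[DSY23] W. Dong, D. Sun, and K. Yi. Better than composition: How to answer multiple relational queries under differential privacy. *Proc. ACM Manag. Data*, 1(2), 2023.

[DY23] W. Dong and K. Yi. Universal private estimators. In *PODS*, 2023.

[FDY22] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[GKM21] B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. In *COLT*, 2021.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[KNRS13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[LRSS25] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

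[NRS07] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[RS16] S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In *FOCS*, 2016.

[SU16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

[Sum26] The instance-optimal rate for bounded summation under approximate differential privacy. Manuscript, September 2026.
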